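# Boundary Detection without Contrast in Matérn Fields of Order at Least 3/2

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** An image on the unit cube of $\mathbb R^d$, $d\ge2$, is formed by giving each dyadic point the value of one of finitely many independent Gaussian fields. All of them are driven by the same known operator $(a^2-\Delta)^{s/2}$, $s>d/2$. We prove that, for $s\ge 3/2$, one multi-resolution chi-square procedure applied to noise-free lattice values recovers the edge in Hausdorff distance, almost surely and for all assignments at once. The edge needs no regularity. It may be chosen after the fields are seen, even so that the image is continuous and has no contrast. In the remaining range, $d=2$ and $s<3/2$, the procedure with a high threshold misses the edge in the maximum of two fields, whatever its window size. The main tool is a pattern theorem for the interfaces between nodal domains of a rough field.

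## 1 Introduction

We address a statistical question and a probabilistic one. Does an image made of several random textures reveal all its edges as the resolution grows? Can independent Gaussian fields be cut and glued so that the result passes for a single field?

For deterministic images, edges are found through wavelet maxima [12] or through the estimators surveyed in [9]. For random textures, the theory in [1] and [17] uses a difference between the laws of the regions. Pinheiro [16] considered the case of a common law. He placed independent fields driven by $a^2-\Delta$ on the two sides of a fixed closed curve, and compared the average contrast across that curve with the contrast across curves disjoint from it. His argument depends on the jump between the two fields along the curve.

There need not be a jump once the edge may depend on the fields. If the label changes only where $\phi_1=\phi_2$, the image is continuous. This happens when one surface hides another, so that $\max(\phi_1,\phi_2)$ is observed. It is also the aim of seam-finding algorithms in texture synthesis [11]. For nondifferentiable fields, such an edge is a rough subset of a level set, with the same texture on both sides.

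Edges of this kind can be undetectable. A path that switches between two independent Ornstein–Uhlenbeck processes at their first meeting is again an Ornstein–Uhlenbeck process. In the plane, the signs of the excursions of the Gaussian free field can be resampled without changing its law [2]. Both examples have order $s=1$. The closest positive result we know is due to Chenavier and Robert [6]. They show that squared increments of the maximum of two rough planar fractional Brownian fields detect the local time of their difference. Their computation uses the particular rule by which the maximum selects a field.

Our main result, Theorem 6.1, covers all rules simultaneously when $d\geq 2$ and $s\ge3/2$. This range contains every Matérn field in dimension $d\ge3$. In the plane it contains those with smoothness $\nu=s-1\ge1/2$, including the exponential covariance and the field of [16]. The procedure marks a small window, on the observed lattice or on a coarser one, when the chi-square statistic of the window is large. Theorem 6.2 shows that the statement of Theorem 6.1 fails for $s<3/2$. Throughout, the pieces are restrictions of stationary fields; no boundary condition is imposed on the edge.

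**Notation**

- $d\ge2$, $a>0$, $\nu>0$, $s=\nu+d/2$, $\alpha=\min(\nu,1)/2$
- $H$ - the Sobolev space $H^s(\mathbb R^d)$, with $\|g\|=\|(a^2-\Delta)^{s/2}g\|_{L^2}$
- $h,\ell,w$ - negative integer powers of two
- $\Lambda=(0,1)^d$, $\Lambda_h=\Lambda\cap h\mathbb Z^d$, $\Lambda_*=\bigcup_h\Lambda_h$
- $\Phi$ - the standard normal distribution function
- $C$ - a constant that may change from line to line

The proof has three steps. Step 1 is deterministic. The fold $|x_1|$ is not locally in $H^{3/2}$, so a small perturbation makes a Sobolev function determined, up to sign, by its modulus. Step 2 joins any two nodal domains of $\phi_1-\phi_2$ by a finite chain of domains with long common boundaries. Step 3 finds, near each common boundary, windows in which the field resembles one of the rigid functions of Step 1. A change of label there would produce a fold too large to be Gaussian.

Step 3 is the difficult one, because the interface and the windows depend on the same field. It is a pattern theorem in the sense of Kesten [8]. We borrow the idea of sprinkling from percolation. It is used to merge clusters in [3], and together with polynomially many contact points for smooth Gaussian fields in [7]. Our patterns have both signs, so we insert them by Metropolis moves, which preserve the law of the field exactly.

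Section 2 sets up the model. Sections 3, 4 and 5 contain the three steps. The detection theorems are in Section 6, and open questions in Section 7. All proofs are in Appendix A. Appendix B lists the standard facts used, labelled (B1)–(B7).

## 2 The Basic Framework

**Definition 2.1** *A Matérn field of order $s$ is a continuous, centered, stationary Gaussian field on $\mathbb R^d$ with spectral density $(2\pi)^{-d}(a^2+|\xi|^2)^{-s}$.*

Applying $(a^2-\Delta)^{s/2}$ to this field gives white noise, and its Cameron–Martin space is $H$. Let $\phi_1,\dots,\phi_J$ be independent copies. The letter $\psi$ will also denote a Matérn field; in the end it will be $(\phi_i-\phi_j)/\sqrt2$.

**Definition 2.2** *A labelling is any map $\sigma:\Lambda_*\to\{1,\dots,J\}$. Its image is $Y_\sigma(x)=\phi_{\sigma(x)}(x)$. Its edge $c(\sigma)$ is the compact set of points of $\bar\Lambda$ all of whose neighborhoods contain at least two labels.*

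**Definition 2.3** *A window of size $m$ and spacing $\ell$ is a set $W=x+\ell\{0,\dots,m\}^d\subset\Lambda_\ell$. If $\Sigma_W$ is the Matérn covariance matrix on $W$, put*

$$\chi^2(W,Y)=Y_W^{\top}\Sigma_W^{-1}Y_W=\min\{\|g\|^2:\ g\in H,\ g=Y\text{ on }W\}.\tag{1}$$

*Given $K>0$, the window is flagged for $Y$ if $\chi^2(W,Y)>K\log(1/\ell)$.*

The second equality in (1) is the interpolation identity in a reproducing kernel Hilbert space.

**Lemma 2.1** *If $K>2d$, then for each $m$, almost surely, only finitely many windows of size $m$ are flagged for $\psi$.*

We next describe small windows when $\nu\le1$. Fix $\epsilon=\nu/100$ and a power of two $L$ with $L^{\epsilon/2}\ge100$. Put $M=16L$ and $D=[-M,M]^d$. For a scale $w$, write

$$\lambda=\sqrt{\log(1/w)},\qquad \omega=w^\nu\lambda,\qquad f^z(u)=\frac{f(z+wu)}{\omega},\qquad g_z(x)=\omega\, g\Big(\frac{x-z}{w}\Big).$$

Thus $(g_z)^z=g$, and a change of variables gives $\|g_z\|\le\lambda\|g\|$. We regard $f^z$ as an element of $C(D)$ with the uniform norm. Let

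$$\mathcal F_R=\{(g+A)|_D:\ \|g\|\le R,\ A\text{ affine}\}.$$

By (B1), the intersection of $\mathcal F_R$ with any closed ball of $C(D)$ is compact.

**Lemma 2.2** *Let $\nu\le1$. There is a constant $C_0$ such that:*

(i) *if $\|g\|\le r\lambda$, then $g^z\in\mathcal F_{C_0r}$;*

(ii) *for each $\tau>0$, all small $w$ and all $z$, $\ \mathbb P(\operatorname{dist}(\psi^z,\mathcal F_{4C_0})>\tau)\le w^8$.*

Note: Part (ii) is a version of the upper half of the functional modulus of continuity [13].

## 3 Folding a Sobolev Function

In this section $s\ge3/2$ and $\nu\le1$, and $R$ is fixed.

A *cell* is a closed unit square $q\subset[-M/2,M/2]^2\times\{0\}^{d-2}$ with integer vertices. Let $q^*$ be the open ball in $\mathbb R^d$ of radius one with the same center. Choose $\beta_q\in C_0^\infty$ that is positive on $q^*$, zero elsewhere, and at least one on $q$.

**Definition 3.1** *A template is a family $\mathcal Q$ of cells with connected union $P$, together with signs $e_q=\pm1$. For $t\in(0,\infty)^{\mathcal Q}$, put*

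$$g(t)=\sum_{q\in\mathcal Q}e_qt_q\beta_q,\qquad t_*=\min_qt_q .$$

**Lemma 3.1** *Fix a template and $f\in\mathcal F_R$. For almost every $t$, the function $F=f+g(t)$ has the following property. If $G\in\mathcal F_R$ and $|G|=|F|$, then on $\bigcup_{q\in\mathcal Q}q^*$ either $G\equiv F$ or $G\equiv -F$.*

We need a version that uses finitely many points and tolerates small errors. For $m\geq 2$ a power of two, let $D_m=D\cap(2M/m)\mathbb Z^d$.

**Definition 3.2** *Points $u,v\in D$ are $(m,\tau)$-locked for $F\in C(D)$ if they can be joined, by paths in $\{|F|\ge\tau\}$, to respective points $u',v'\in D_m$ such that*

$$G\in\mathcal F_R,\quad |G|=|F|\text{ on }D_m\qquad\Longrightarrow\qquad \frac{G(u')}{F(u')}=\frac{G(v')}{F(v')} .$$

This property is preserved when $m$ increases or $\tau>0$ decreases.

**Lemma 3.2** *Fix a template and $\delta>0$. There are $m$, $\tau>0$ and a finite set $\mathcal T\subset(0,\delta)^{\mathcal Q}$ with the following property. For every $f\in C(D)$ within distance $\tau$ of $\mathcal F_R$, there is $t\in\mathcal T$ such that, for $F=f+g(t)$, all $u,v\in P$ with $F(u)\ge t_*$ and $F(v)\le-t_*$ are $(m,\tau)$-locked.*

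## 4 Nodal Domains in a Square

Here $\nu>0$ is arbitrary. By a *dyadic square* we mean a closed, axis-parallel, two-dimensional square in $\mathbb R^d$ with dyadic vertices. Fix one, $U$. Topological notions are relative to $U$, and a continuum is a compact connected set.

**Definition 4.1** *The nodal domains are the components of $U\cap\{\psi\ne0\}$. Two of them are adjacent if they have opposite signs and their closures share a continuum of positive diameter.*

**Lemma 4.1** *Let $\Theta:C(U)\to\mathbb R$ be continuous, with $\Theta(f+t)=\Theta(f)+t$ for constants $t$. Then $\Theta(\psi)$ has a density, bounded by a constant that does not depend on $\Theta$.*

**Lemma 4.2** *Almost surely, for each $r>0$ only finitely many nodal domains have diameter at least $r$.*

**Theorem 4.1** *Almost surely, any two nodal domains are joined by a finite chain in which consecutive domains are adjacent.*

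The next consequence will reduce the case of $J$ fields to that of two.

**Corollary 4.1** *Let $Z_3$ be the set where at least three of $\phi_1,\dots,\phi_J$ take the same value. Almost surely, $O\setminus Z_3$ is connected for every connected open subset $O$ of the plane containing $U$.*

## 5 Locks between Adjacent Nodal Domains

Again let $s\ge3/2$ and $\nu\le1$, and fix $R\ge4C_0$. Choose $\delta>0$ with $\delta\sum_q\|\beta_q\|\le\epsilon$, the sum being over all cells, and put $b=\delta\sum_q\beta_q$.

There are finitely many templates, so one pair $(m_0,\tau)$, with $m_0\ge2M$, serves in Lemma 3.2 for all of them. Let $\mathcal G$ be the finite set of all the resulting functions $\pm g(t)$, $t\in\mathcal T$. Then

$$|g|\le b,\qquad \|g_z\|\le\epsilon\lambda,\qquad \|b_z\|\le\epsilon\lambda\qquad(g\in\mathcal G).\tag{2}$$

These choices do not depend on $U$. After permuting coordinates, assume that $U$ is parallel to the cells. Fix $x^+,x^-\in U$ and $\eta>0$. Let $\mathcal C^\pm(f)$ be the component of $x^\pm$ in $U\cap\{\pm f>\eta\}$, or the empty set if $\pm f(x^\pm)\le\eta$.

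A *site* is a point of $w\mathbb Z^d$ that lies in the plane of $U$, within distance one of $U$. For small $w$ the sites form a planar grid with at most $Cw^{-2}$ points.

**Definition 5.1** *A site $z$ is a bridge for $f$ if, for some template, $z+wP$ meets both $\mathcal C^+(f)$ and $\mathcal C^-(f)$, while no ball $z+wq^*$, $q\in\mathcal Q$, meets both. We then take $e_q=-1$ if that ball meets $\mathcal C^-(f)$, and $e_q=1$ otherwise.*

*A site $z$ is a lock for $f$ if there are $u,v\in D$, with $z+wu\in\mathcal C^+(f)$ and $z+wv\in\mathcal C^-(f)$, that are $(m_0,\tau)$-locked for $f^z$.*

A bridge is a place where a pattern can be inserted without damaging either cluster. The first lemma is deterministic and supplies many such places.

**Lemma 5.1** *Suppose that $\mathcal C^+$, $\mathcal C^-$ and a continuum $\Gamma\subset U$ have diameter at least $r$. Suppose also that each point of $\Gamma$ is within $L^{-j_0}$ of both $\mathcal C^+$ and $\mathcal C^-$. If $j_0$ is large in terms of $r$, there is a scale $w$ with*

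$$\operatorname{dist}(\mathcal C^+,\mathcal C^-)/(2L)\le w\le L^{-j_0}$$

*at which there are at least $2w^{-1+\epsilon}$ bridges.*

The second lemma says that sparse insertions rarely change a connection.

**Lemma 5.2** *Let $\Pi$ contain each site independently with probability $p\le1/2$, independently of $\psi$. Put $b_\Pi=\sum_{z\in\Pi}b_z$. For small $w$ and every increasing Borel set $E\subset C(U)$,*

$$\mathbb P(\psi+b_\Pi\in E,\ \psi-b_\Pi\notin E)\le p\,w^{\nu-5\epsilon}.$$

**Lemma 5.3** *For small $w$, uniformly in $\eta$,*

$$\mathbb P(\text{at scale }w,\ \psi\text{ has at least }2w^{-1+\epsilon}\text{ bridges and no lock})\le w^{\nu/4}.$$

Together they give the pattern theorem.

**Theorem 5.1** *Almost surely on the event that $x^+$ and $x^-$ lie in adjacent nodal domains, with $\psi(x^+)>0$, the following holds for all small $h$. With $\eta=h^{\nu/8}$, the field $\psi$ has a lock at some scale $w\in[h^{3/8},h^{\nu/24}]$.*

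## 6 Boundary Detection for Arbitrary Labellings

**Definition 6.1** *Let $\gamma=\min(\nu,1)/30$. Given $m$ and $K$, the estimator $\hat c_h(Y)$ is the union of the windows of size $m$ and spacing $\ell\in[h,h^\gamma]$ that are flagged for $Y$.*

The estimator uses only the values of $Y$ on $\Lambda_h$. It does not use $J$.

**Theorem 6.1** *Let $d\ge2$, $s>d/2$, $s\ge3/2$ and $K>2d$. There is $m_0=m_0(d,s,a,K)$ such that, for every $m\ge m_0$ and every $J$, the following holds almost surely. For every labelling $\sigma$,*

$$\hat c_h(Y_\sigma)\longrightarrow c(\sigma)\quad\text{in Hausdorff distance as }h\to0 .$$

*If $c(\sigma)$ is empty, this means that $\hat c_h(Y_\sigma)$ is eventually empty.*

Note: The exceptional null set does not depend on $\sigma$. The labelling can therefore be any function of the fields.

The main case is that of two labels. There the conclusion is uniform, so the labelling may even change with the resolution.

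**Lemma 6.1** *Under the assumptions of Theorem 6.1, the following holds almost surely. For every open box $V\subset\Lambda$ and all $x,y\in V\cap\Lambda_*$, there is $h_0>0$ with this property. If $h\le h_0$, $\sigma$ uses only two labels in $V$, and $\sigma(x)\ne\sigma(y)$, then $\hat c_h(Y_\sigma)$ meets $V$.*

We can now answer the probabilistic question.

**Corollary 6.1** *Let $d\ge2$, $s>d/2$ and $s\ge3/2$. Let $\sigma$ be a random, almost surely nonconstant labelling, with any dependence on $\phi_1,\dots,\phi_J$. Then the law of $Y_\sigma$ is singular with respect to the Matérn law on $\Lambda_*$.*

The order $3/2$ in Theorem 6.1 cannot be lowered.

**Theorem 6.2** *Let $d=2$, $1<s<3/2$, $J=2$, and let $\sigma$ select the larger field. Then $c(\sigma)$ is nonempty with positive probability. Nevertheless, there is $K_0$ such that, for all $K\ge K_0$ and all $m$, almost surely $\hat c_h(Y_\sigma)$ is empty for all small $h$.*

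Note: Theorem 6.2 concerns this family of procedures. It does not say that the edge is invisible to every procedure, and [6] suggests that this particular edge is not.

## 7 Future Research: Very Rough Planar Fields and Rates

We do not know whether Corollary 6.1 holds for $d=2$ and $1<s<3/2$. A labelling might hide one long seam by exchanging the fields on many small nodal domains. The example of [2] makes this conceivable for $s$ near one.

Our window size comes from a compactness argument and is not explicit. The proof shows that $\hat c_h$ eventually lies within $m\sqrt d\,h^\gamma$ of the edge, but it gives no rate at which the edge is covered. Effective window sizes, rates for natural classes of seams, and noisy observations are left open.

## Appendix A: Proofs

Almost surely the fields $\psi$ and $\phi_i-\phi_j$, $i\neq j$, have no zeros at dyadic points. We also take the almost sure statements of Sections 4 and 5 to hold for all dyadic squares and dyadic points at once.

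### Lemma 2.1

**Proof** The statistic is chi-square with $(m+1)^d$ degrees of freedom. For $2d<K'<K$, a window is flagged with probability at most $C\ell^{K'/2}$. There are at most $\ell^{-d}$ windows of spacing $\ell$. Apply Borel–Cantelli. □

### Lemma 2.2

**Proof** We use that $\int_{|\xi|<1}|\xi|^{4-2s}d\xi<\infty$.

(i) The function $k=g^z$, taken on all of $\mathbb R^d$, satisfies $\int|\xi|^{2s}|\hat k|^2\le r^2$, with the unitary Fourier transform. Its part with frequencies $|\xi|\ge1$ has $H$-norm at most $Cr$. By Cauchy–Schwarz, each derivative of order at least two of the remaining part is bounded by $Cr$. Subtract the affine Taylor polynomial of this part, and multiply by a fixed smooth cutoff equal to one on $D$. The result has $H$-norm at most $Cr$.

(ii) The field $X(u)=w^{-\nu}\psi(z+wu)$ has spectral density at most $|\xi|^{-2s}$. Split it at $|\xi|=1$. The high part has bounded variance, and its increments have variance at most $C|u-u'|^{2\alpha}$. The second and third derivatives of the low part have bounded variances. By Dudley's bound and Taylor's formula, the uniform distance on $D$ from $X$ to the affine functions has mean at most some $C_1$ independent of $w$.

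This distance is thus at most $2C_1$ with probability at least $1/2$. Apply (B6) with radius $4\lambda$, and then part (i). With probability at least $1-w^8$, we get $\operatorname{dist}(\psi^z,\mathcal F_{4C_0})\le2C_1/\lambda$. □

### Lemma 3.1

**Proof** Fix $q\in\mathcal Q$ and consider the open chords of $q^*$ in one coordinate direction. By (B2), $f$ is absolutely continuous on almost every chord. On such a chord,

$$F/\beta_q=k+e_qt_q,$$

where $k$ is locally absolutely continuous and does not depend on $t_q$. By (B2), for almost every $t_q$ all zeros of $F$ on the chord are *simple*: the derivative along the chord exists there and is nonzero.

The exceptional pairs of a parameter and a chord form the projection of a Borel set, so Fubini's theorem applies. For almost every $t$, all zeros are simple on almost every coordinate chord of every $q^*$. Fix such a $t$.

Let $G\in\mathcal F_R$ satisfy $|G|=|F|$. On almost every chord, $G$ is the restriction of a function in $H^{3/2}(\mathbb R)$. The zeros of $F$ on the chord are isolated, and $G/F=\pm1$ is constant between them. If the ratio changed at a zero $x$, then

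$$|G(x+r)+G(x-r)-2G(x)|\sim2|F'(x)|\,r\qquad(r\downarrow0),$$

contrary to (B2).

Hence $G/F$ is defined almost everywhere in $q^*$ and is constant on almost every coordinate chord. Its distributional gradient vanishes, so it is constant on $q^*$. The balls of touching cells overlap and $P$ is connected, so these constants agree. Continuity finishes the proof. □

### Lemma 3.2

**Proof** Say that $t$ *works at stage $n$* for $f_0\in\mathcal F_R$ if the conclusion holds with $(m,\tau)=(2^n,1/n)$ for all $f$ with $\|f-f_0\|_\infty\le2/n$.

*A single $f_0$.* Take $t\in(0,\delta)^{\mathcal Q}$ from Lemma 3.1. We show that it works at some stage. Otherwise there are $F_n\to F=f_0+g(t)$ uniformly, and points $u_n,v_n\in P$ with $F_n(u_n)\ge t_*$, $F_n(v_n)\le-t_*$, that are not $(2^n,1/n)$-locked.

Let $u_n',v_n'$ be nearest points of $D_{2^n}$. For large $n$, the segments leading to them lie in $\bigcup q^*$ and in $\{|F_n|\ge t_*/2\}$. So there are $G_n\in\mathcal F_R$, with $|G_n|=|F_n|$ on $D_{2^n}$, whose ratios $G_n/F_n$ at $u_n'$ and $v_n'$ have opposite signs.

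The $G_n$ are bounded at the vertices of $D$, so their affine parts are bounded. A subsequence converges uniformly to some $G\in\mathcal F_R$ with $|G|=|F|$. By Lemma 3.1 the two ratios have the same limit, a contradiction.

*Large $f_0$.* Fix any $t^0\in(0,\delta)^{\mathcal Q}$. We show that, for some $n$, it works at stage $n$ for all $f_0$ with $\|f_0\|_\infty\ge n$. Otherwise there are unlocked points $u_n,v_n$ as above for functions

$$F_n=A_n+k_n+r_n .$$

Here $A_n$ is affine with $\|A_n\|_\infty\to\infty$, the $k_n$ are uniformly bounded and equicontinuous, and $\|r_n\|_\infty\le2/n$. Since $F_n$ changes sign, $a_n=|\nabla A_n|\to\infty$. Along a subsequence, $F_n/a_n$ converges uniformly to a nonconstant affine function $A$.

Move from $u_n$ along a unit segment in the direction of $\nabla A_n$. For large $n$ we have $F_n\ge t^0_*/2$ on this segment: use equicontinuity on a short initial part and the growth of $A_n$ on the rest. At the endpoint, $F_n\ge a_n-O(1)$. Continue to a nearest grid point $u'_n$, staying in $\{F_n\ge a_n/2\}$. Moving from $v_n$ in the opposite direction gives $v_n'$ with $F_n(v_n')\le-a_n/2$.

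Take $G_n$ as before. A subsequence of $G_n/a_n$ converges uniformly to an affine function of modulus $|A|$, which must be $A$ or $-A$. Again the two ratios have the same limit, a contradiction.

*Conclusion.* The remaining $f_0$ form a compact set. Cover it by finitely many balls with centers $f_i$ and radii $1/n_i$, where some $t^i$ works for $f_i$ at stage $n_i$. Let $\mathcal T$ consist of $t^0$ and these $t^i$. If $n$ is the largest stage used, take $(m,\tau)=(2^n,1/n)$. □

### Lemma 4.1

**Proof** Fix $\kappa\in C_0^\infty$ equal to one on $U$. By (B5), $\Theta(\psi)=\Theta(\psi^\perp)+\xi/\|\kappa\|$, where $\xi$ is standard normal and independent of $\psi^\perp$. □

### Lemma 4.2

**Proof** By symmetry it suffices to treat positive domains. For $z$ in the plane of $U$, let $B_r$ be the intersection of $U$ with the closed disc of radius $r$ about $z$. Take $r,\eta\in(0,1]$. Let $N_\eta(z,r)$ count the components of $B_{3r}\cap\{\psi>0\}$ that contain a path in $\{\psi>\eta\}$ from $B_r$ to the circle of radius $3r$.

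For $t\le1$, cut $U$ into $n(t)$ equal squares on each of which $\psi$ oscillates by less than $t$. By (B4), this can be done with $\mathbb E\,n(t)\le Ct^{-2/\alpha}$. The intersections of these squares with $B_r$ are convex pieces. Each counted component contains a whole piece, so

$$N_\eta(z,r)\le n(\eta).\tag{3}$$

Let $S$ be the part of $U$ in the closed annulus with radii $2r$ and $3r$. Mark the components of $S\cap\{\psi>0\}$ that contain a crossing of the annulus in $\{\psi>\eta\}$. Let $N'$ be their number. Cover the circle of radius $5r/2$ by a bounded number of discs of radius $r/10$, with centers $z_i$ on that circle. The discs of triple radius lie in the annulus. Hence

$$N'\le\sum_iN_\eta(z_i,r/10).\tag{4}$$

Choose a nonnegative $\kappa\in C_0^\infty$, equal to one on $B_r$ and zero on $S$, with $\|\kappa\|\le Cr^{-\nu}$. Let $k(t)$ be the number of components of $B_{3r}\cap\{\psi+t\kappa>0\}$ that contain a marked component. As $t$ increases these components can only merge. So $k$ is nonincreasing on $\mathbb R$, with $0\le k\le N'$.

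Every component counted by $N_\eta(z,r)$ is counted by $k(0)$. Those that meet the same one of the $n(t)$ pieces have merged by time $t$. Therefore

$$N_\eta(z,r)\le n(t)+k(0)-k(t).$$

Decompose $\psi$ along $\kappa$ as in (B5). The marked components depend only on $\psi^\perp$. Given $\psi^\perp$, the number $k(t)$ is a monotone function of $\xi+t\|\kappa\|$ with total variation at most $N'$. The normal density is less than one, so

$$\mathbb E N_\eta(z,r)\le Ct^{-2/\alpha}+Ctr^{-\nu}\,\mathbb E N'.\tag{5}$$

Put $\mu=\sup_{z,\,r\le1}r^{2\nu/\alpha}\,\mathbb EN_\eta(z,r)$, which is finite by (3). With $t=\theta r^\nu$, (4) and (5) give

$$\mu\le C\theta^{-2/\alpha}+C\theta\mu .$$

A small fixed $\theta$ bounds $\mu$ independently of $\eta$. Let $\eta\downarrow0$. By monotone convergence, almost surely only finitely many components of $B_{3r}\cap\{\psi>0\}$ join $B_r$ to the outer circle. Each positive domain of diameter greater than $6r$ that meets $B_r$ contains one of them. Finally, cover $U$ by finitely many discs of radius $r$. □

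### Theorem 4.1

**Proof** Let $x',y\in U$ be dyadic, and let $S\subset U$ be a finite union of dyadic squares that meets every path $\pi$ from $x'$ to $y$. Put

$$\Theta_S(f)=\sup_\pi\ \min_{\pi\cap S}f .$$

By Lemma 4.1, almost surely $\Theta_S(\psi)$ and $\Theta_S(-\psi)$ are nonzero for all these countably many choices.

Take dyadic points $x,y$ in the two given domains. Choose $r>0$ so that no set of diameter less than $r$, lying within distance $r$ of the zero set, separates $x$ from $y$. This is possible because, for small $r$, such a set lies in a small axis-parallel square that misses $x$ and $y$, and the complement of that square in $U$ is connected.

Let $\Omega_0$ be the domain of $x$. Suppose $\Omega_i$ has been constructed and does not contain $y$. Let $X_i$ be the component of $y$ in $U\setminus\bar\Omega_i$, and assume inductively that $x\notin X_i$. Every component of $U\setminus\bar\Omega_i$ has nonempty boundary contained in $\partial\Omega_i$. Hence both $\bar\Omega_i\cup X_i$ and $U\setminus X_i$ are connected, and $\psi=0$ on $\partial X_i$.

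Say $\Omega_i$ is positive, and pick a dyadic $x'\in\Omega_i$. For large $k$, let $S_k$ be the union of the grid squares of side $2^{-k}$ in $U$ that meet $\partial X_i$. Every path from $x'$ to $y$ meets $\partial X_i$. So $\Theta_{S_k}(\psi)\le0$, and therefore $\Theta_{S_k}(\psi)<0$. The compact set $S_k\cap\{\psi\le\Theta_{S_k}(\psi)\}$ separates $x'$ from $y$. By (B7), it contains a continuum $\Gamma_k$ that does so too.

Since $\psi<0$ on $\Gamma_k$, this continuum misses $\bar\Omega_i$. It must meet the connected set $\bar\Omega_i\cup X_i$, so it lies in $X_i$. It thus separates $y$ from the whole connected set $U\setminus X_i$, which contains $x$. For large $k$ its diameter is at least $r$.

By Lemma 4.2, infinitely many $\Gamma_k$ lie in one negative domain $\Omega_{i+1}\subset X_i$. A Hausdorff limit point of these continua is a continuum of diameter at least $r$ in $\bar\Omega_i\cap\bar\Omega_{i+1}$. So the two domains are adjacent. If $y\notin\Omega_{i+1}$, then $X_{i+1}$ is connected, contains $y$ and misses these $\Gamma_k$. Hence $X_{i+1}\subset X_i$, and the induction continues.

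For $j>i$ we have $\Omega_j\subset X_i$, so the domains are distinct. From $\Omega_1$ on they have diameter at least $r$. By Lemma 4.2 the construction stops, necessarily at the domain of $y$. □

### Corollary 4.1

**Proof** Fix distinct $i,j,k$, and let $Z=\{\phi_i=\phi_j=\phi_k\}$. Condition on $\phi_i$ and $\phi_j$. For each of the countably many adjacent pairs of nodal domains of $\phi_i-\phi_j$ in a dyadic square, choose a point common to their closures. Almost surely $\phi_k\ne\phi_i$ at all these points.

By Theorem 4.1, the domains together with these points form a connected set. It is dense in the square and misses $Z$. So the complement of $Z$ in every dyadic square is connected and dense.

Any two points of $O$ are joined by a chain of dyadic squares in $O$ with overlapping interiors. Thus $O\setminus Z$ is again open and connected. Remove the finitely many sets $Z$ one after another. □

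### Lemma 5.1

**Proof** Call a point of the plane a *contact of order $j$* if its distance to each of $\mathcal C^\pm$ is at most $L^{-j}$. Let $y$ be such a contact, with $j\ge j_0$, and put $w=L^{-j-1}$. Both clusters are connected and have diameter greater than $6Lw$. Hence both meet every circle about $y$ with radius in $[2Lw,3Lw]$.

For such a circle, consider the grid squares of side $w$ that meet it, and the open balls of radius $w$ about their centers. Call $y$ *terminal* if, for some circle, none of these balls meets both clusters. The squares then give a template, and a site nearest to $y$ is a bridge at scale $w$.

If $y$ is not terminal, every circle passes within $w$ of a contact of order $j+1$. Use radii spaced $25w$ apart. This gives at least $L/25$ contacts of order $j+1$, at mutual distance at least $20w$ and within $4Lw$ of $y$. Call them the children of $y$.

As roots, take at least $rL^{j_0}/20$ points of $\Gamma$ at mutual distance at least $20L^{-j_0}$. By induction, their descendants of order $j$ are at least $20L^{-j}$ apart. In particular, distinct terminal contacts of one order give distinct bridges. A contact of order $j$ can exist only if $2L^{-j}\ge\operatorname{dist}(\mathcal C^+,\mathcal C^-)$, and this distance is positive. So the forest is finite.

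Give a contact of order $j$ the weight $(25/L)^j$. For large $j_0$ the roots have total weight at least one. The children of a nonterminal contact weigh together at least as much as it does. So the terminal contacts have total weight at least one, and for some $j\ge j_0$ those of order $j$ weigh at least $2^{-j}$. Their number is at least

$$(L/50)^j\ge2^jL^{j(1-\epsilon/2)}\ge2L^{(j+1)(1-\epsilon)}=2w^{-1+\epsilon},$$

provided $j_0\ge2/\epsilon$. □

### Lemma 5.2

**Proof** For a fixed continuous $f$ and $g\in C_0^\infty$, (B5) gives

$$I_f(g):=\frac{d}{dt}\mathbb P(\psi+f+tg\in E)\Big|_{t=0}=\mathbb E\big[1_E(\psi+f)\langle\psi,g\rangle\big].$$

This is linear in $g$, bounded by $\|g\|$, and nonnegative when $g\ge0$ on $U$. With $\kappa$ as in the proof of Lemma 4.1, we have $\sum_zb_z\le C\omega\kappa$ on $U$. Hence

$$\sum_zI_f(b_z)\le C\omega.\tag{6}$$

Put $\Delta_z(f)=\mathbb P(\psi+f+b_z\in E)-\mathbb P(\psi+f-b_z\in E)$ and $r=\|b_z\|\le\epsilon\lambda$. Decompose $\psi$ along $b_z$. Given $\psi^\perp$, the event $\psi+f\in E$ is an upper half-line in $\xi$, with endpoint $\theta\in[-\infty,\infty]$. Thus

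$$\Delta_z(f)=\mathbb E[\Phi(\theta+r)-\Phi(\theta-r)],\qquad I_f(b_z)=r\,\mathbb E\,\Phi'(\theta).$$

If $|\theta|\le4\lambda$, the first integrand is at most $2r\Phi'(\theta)e^{4\lambda r}\le2r\Phi'(\theta)w^{-4\epsilon}$. Otherwise it is at most $\Phi(-3\lambda)\le w^4$. By (6), uniformly in $f$,

$$\sum_z\Delta_z(f)\le C\lambda w^{\nu-4\epsilon}.\tag{7}$$

Now differentiate in $p$, as in Russo's formula:

$$\frac{d}{dp}\mathbb P(\psi+b_\Pi\in E)\le\sum_z\mathbb E\,\Delta_z(b_{\Pi\setminus\{z\}})\le\frac1{1-p}\,\mathbb E\sum_z\Delta_z(b_\Pi).$$

The same calculation, with $-b_\Pi$, bounds the derivative of $-\mathbb P(\psi-b_\Pi\in E)$. Use (7) and integrate from zero. The constant and $\lambda$ are absorbed by $w^{-\epsilon}$. □

### Lemma 5.3

**Proof** Put $N=w^{-1+\epsilon}$ and $p=w^{1-\nu/4}$. We construct a Matérn field $\psi$ from another one, $\psi_0$.

*The construction.* Independently, choose $\Pi$ as in Lemma 5.2. Visit its sites in a fixed order. At $z$, draw $g$ uniformly from $\mathcal G$ and $\zeta_z$ uniformly from $[0,1]$. Replace the current field $f$ by $f+g_z$ if

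$$\zeta_z\le A_g(f):=\min\{1,\exp(-\langle f,g_z\rangle-\|g_z\|^2/2)\}.$$

Let $\mu$ be the Matérn law. By (B5), translation by $g_z$ carries the measure $A_g\,d\mu$ to $A_{-g}\,d\mu$. Since $\mathcal G=-\mathcal G$, each step preserves $\mu$. So every intermediate field, and the final field $\psi$, has law $\mu$. By (2), $|\psi-\psi_0|\le b_\Pi$.

*Types.* The *type* of a site $z$ for a function $f$ records which of the sets $z+wq$ and $z+wq^*$ are met by $\mathcal C^+(f)$, and which by $\mathcal C^-(f)$. It is given by a bounded number of monotone events, and it determines whether $z$ is a bridge and with which templates. For $k\ge0$, call $z$ *$k$-stable* if it has the same type for $\psi_0-k$ and $\psi_0+k$. It then has that type for every function in between.

*Four likely events.*

(a) Fewer than $N$ sites fail to be $b_\Pi$-stable. By Lemma 5.2 and Markov's inequality, this fails with probability at most

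$$Cw^{-2}pw^{\nu-5\epsilon}/N=Cw^{3\nu/4-6\epsilon}.$$

(b) Every $z\in\Pi$ is $b_{\Pi\setminus\{z\}}$-stable. This kind of stability is independent of whether $z\in\Pi$, and it follows from $b_\Pi$-stability. So (b) fails with probability at most

$$Cw^{-2}p^2w^{\nu-5\epsilon}=Cw^{\nu/2-5\epsilon}.$$

(c) Every $\psi_0^z$ is within $\tau$ of $\mathcal F_R$, and every acceptance probability encountered is at least $w^{5\epsilon}$. By (2), the second condition holds if $\langle f,g_z\rangle\le4\lambda\|g_z\|$ at every step, for every $g\in\mathcal G$. By Lemma 2.2 and the normal tail bound, (c) fails with probability at most $Cw^6$.

Suppose that $\psi_0$ has at least $N$ bridges and satisfies the first part of (c). Using $\psi_0$ alone, select $\lceil N\rceil$ bridges. Assign to each a template from Definition 5.1, and the pattern $g(t)\in\mathcal G$ that Lemma 3.2 provides for $f=\psi_0^z$.

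(d) Whenever this selection is made, some selected site $z$ belongs to $\Pi$, draws its assigned pattern, has $\zeta_z\le w^{5\epsilon}$, and has no other point of $\Pi$ in $z+2wD$. Given $\psi_0$, the first three requirements are independent from site to site. The probability that some selected site in $\Pi$ violates the last is at most $CNp^2$. So (d) fails with probability at most

$$\exp(-Npw^{5\epsilon}/|\mathcal G|)+CNp^2\le\exp(-w^{-\nu/4+6\epsilon}/|\mathcal G|)+Cw^{1/2}.$$

For small $w$, these four bounds add up to less than $w^{\nu/4}$.

*Finding a lock.* Assume (a)–(d), and suppose $\psi$ has at least $2N$ bridges. By (a), $\psi_0$ has at least $N$. Take $z$ from (d), with pattern $g=g(t)$. By (c), this move is accepted.

The field $\psi'=\psi-g_z$ equals $\psi_0$ on $z+wD$ and satisfies $|\psi'-\psi_0|\le b_{\Pi\setminus\{z\}}$. By (b), $z$ is a bridge for $\psi'$ with the same template and signs. The choice of signs gives $g_z\ge0$ on $\mathcal C^+(\psi')$ and $g_z\le0$ on $\mathcal C^-(\psi')$. Therefore

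$$\mathcal C^\pm(\psi')\subset\mathcal C^\pm(\psi).$$

Choose $u,v\in P$ with $z+wu\in\mathcal C^+(\psi')$ and $z+wv\in\mathcal C^-(\psi')$. At $u$, all terms of $g(t)$ are nonnegative and one is at least $t_*$. Also $\psi_0^z(u)>0$. So $F=\psi^z=\psi_0^z+g(t)$ satisfies $F(u)\ge t_*$. In the same way $F(v)\le-t_*$. By Lemma 3.2, $u$ and $v$ are locked. Thus $z$ is a lock for $\psi$. □

### Theorem 5.1

**Proof** Choose $j_0$ with $L^{-j_0}\le\eta^{1/3}<L^{1-j_0}$. For small $h$, tile $U$ by squares $Q$ of side $L^{-j_0}/2$. There are at most $C\eta^{-2/3}$ of them. Let $\Theta^\pm_Q$ be the supremum of $\min_\pi(\pm\psi)$ over paths $\pi$ in $U$ from $x^\pm$ to $Q$.

By Lemma 4.1, the probability that some $\Theta_Q^\pm$ lies in $(0,\eta]$ is at most $C\eta^{1/3}$. This is summable over $h$. So, for all small $h$, every tile that meets the nodal domain of $x^\pm$ also meets $\mathcal C^\pm(\psi)$.

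Let $\Gamma$ be a continuum of positive diameter common to the closures of the two domains. Each of its points is then within $L^{-j_0}$ of both clusters. The clusters contain fixed neighborhoods of $x^\pm$, so their diameters are bounded below. By (B4), their distance is at least a positive random constant times $\eta^{2/\nu}$. For small $h$, Lemma 5.1 gives at least $2w^{-1+\epsilon}$ bridges at some scale

$$w\in[\eta^{3/\nu},\eta^{1/3}]=[h^{3/8},h^{\nu/24}].$$

By Lemma 5.3, the probability that some scale in this interval has that many bridges and no lock is at most $Ch^{\nu^2/96}$. This too is summable. □

### Lemma 6.1

**Proof** If $\nu\le1$, take $m_0$ from Section 5 with $R=6C_0\sqrt K$. If $\nu>1$, take $m_0=2$.

Join $x$ to $y$ by finitely many short dyadic steps parallel to the axes. It suffices to treat each step. So assume that $x,y$ lie on an axis-parallel line in a dyadic square $U\subset V$.

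Let the labels be $i,j$, and put $\psi=(\phi_i-\phi_j)/\sqrt2$. Let $\rho=1$ on label $i$ and $\rho=-1$ on label $j$. Then $\rho\psi=(2Y_\sigma-\phi_i-\phi_j)/\sqrt2$.

Suppose $\hat c_h(Y_\sigma)$ misses $V$. By (1) and Lemma 2.1, for small $h$ every window $W\subset V$ of spacing $\ell\in[h,h^\gamma]$ admits $G\in H$ with

$$G=\rho\psi\text{ on }W,\qquad\|G\|\le3\sqrt{K\log(1/\ell)}.\tag{8}$$

We deduce that $\rho(x)=\rho(y)$. No smallness condition on $h$ will depend on $\sigma$. Points of $\Lambda_h$ are called pixels.

*Case $\nu\le1$.* Work in a fixed compact neighborhood of $U$ in $V$. Let $y_1,y_2$ be pixels with different labels and $|y_1-y_2|_\infty\le2h$. By (8) and (B1),

$$|\psi(y_1)+\psi(y_2)|\le Ch^{\nu/2}\sqrt{\log(1/h)}.$$

By (B4), $|\psi(y_1)|$ obeys a bound of the same form, with a random constant. Consequently, for small $h$:

(∗) two pixels joined, near $U$, by a path on which $|\psi|\ge h^{2\nu/5}$ have the same label.

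Indeed, follow the path by a sequence of nearest pixels. The label cannot change along this sequence.

In particular, two fixed dyadic points of one nodal domain have the same label for small $h$. By Theorem 4.1, it remains to treat fixed dyadic points $x^\pm$ in adjacent domains.

Take the lock given by Theorem 5.1, with site $z$, scale $w$ and grid points $u',v'$. Since $m_0\ge2M$, the set $z+wD_{m_0}$ lies in the lattice of spacing $\ell=2Mw/m_0$. For small $h$ we have $\ell\in[h,h^\gamma]$ and $\log(1/\ell)\le4\lambda^2$. The set is also contained in a window of size $m$ inside $V$.

For that window, (8) and Lemma 2.2(i) give $G^z\in\mathcal F_R$, with $|G^z|=|\psi^z|$ on $D_{m_0}$. By Definition 3.2,

$$\rho(z+wu')=\rho(z+wv').$$

These two pixels are joined to $x^+$ and $x^-$ by paths on which

$$|\psi|\ge\min(\eta,\tau\omega)\ge\min(h^{\nu/8},\tau h^{3\nu/8})\ge h^{2\nu/5}.$$

By (∗), $\rho(x^+)=\rho(x^-)$.

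*Case $\nu>1$.* Now $\psi$ is $C^1$. Decompose it along a function equal to one on $U$. By (B2) and (B5), almost surely all its zeros on the segment $[x,y]$ are simple. Hence there is $\theta>0$ such that, for small $h$, at most one of any three consecutive pixels on the segment has $|\psi|<\theta h$. Call such pixels low.

By (8) and (B1), the second differences of $\rho\psi$ along the segment are uniformly $o(h)$. So are those of $\psi$, and hence those of $\psi1_{\{\rho=1\}}$ and $\psi1_{\{\rho=-1\}}$. If one of three consecutive pixels has a label different from the other two, it follows that $\psi=o(h)$ there. That pixel is therefore low.

Two successive pixels that are not low belong to a common triple, so they have the same label. For small $h$, neither $x$ nor $y$ is low. Thus $\rho(x)=\rho(y)$. □

### Theorem 6.1

**Proof** Work on the event where Lemmas 2.1 and 6.1 and Corollary 4.1 hold, and fix any $\sigma$. Let $I(z)$ be the set of labels that occur in every neighborhood of $z$. A small neighborhood of $z$ contains no other labels. Off $c(\sigma)$, the set $I(z)$ is a locally constant singleton.

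By Lemma 2.1, for small $h$ every window used in $\hat c_h$ contains at least two labels. Its convex hull is connected, so it meets $c(\sigma)$. Thus $\hat c_h$ lies within $m\sqrt d\,h^\gamma$ of $c(\sigma)$, and is empty if $c(\sigma)$ is.

For the other direction, by compactness it suffices to prove the following: an open box $V\subset\Lambda$ containing at least two labels meets $\hat c_h$ for all small $h$.

If $|I(z)|=2$ for some $z\in V$, apply Lemma 6.1 in a small box about $z$.

Suppose next that, for some $z\in V$, the values $\phi_i(z)$, $i\in I(z)$, are not all equal. In a small box about $z$, the values of $Y_\sigma$ then fall into two nonempty groups separated by a positive gap. For all small $h$, two neighboring pixels belong to different groups. By (1) and (B1), a window of spacing $h$ containing them has $\chi^2$ at least a positive constant times $h^{-2\alpha}$. It is flagged.

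If neither situation occurs, then $c(\sigma)\cap V\subset Z_3$. Choose dyadic $x,y\in V$ on an axis-parallel line with $\sigma(x)\ne\sigma(y)$. Let $O$ be the intersection of $V$ with an axis-parallel plane through them. By Corollary 4.1, $O\setminus Z_3$ is connected. It contains $x$ and $y$, and $I$ is a locally constant singleton on it. This forces $\sigma(x)=\sigma(y)$, a contradiction. □

### Corollary 6.1

**Proof** Take $K$ and $m$ as in Theorem 6.1. The images with only finitely many flagged windows form a Borel set. By Lemma 2.1 it has full Matérn measure. A nonconstant labelling has a nonempty edge, so by Theorem 6.1 its image almost surely lies outside this set. □

### Theorem 6.2

**Proof** With positive probability, $\phi_1-\phi_2$ has opposite signs at two given dyadic points. The edge is then nonempty.

Fix $m$. By Lemma 2.1, on all but finitely many windows the fields $\phi_1,\phi_2$ have interpolants $g_1,g_2$ with $\|g_i\|^2\le5\log(1/\ell)$. The function

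$$\tfrac12\big(g_1+g_2+|g_1-g_2|\big)$$

interpolates $Y_\sigma$. By (B3), its squared norm is at most $K_0\log(1/\ell)$, where $K_0$ does not depend on $m$. □

## Appendix B: Sobolev Spaces, Gaussian Measures and Separation

For Gaussian measures we refer to [4].

**(B1)** $H$ embeds continuously in the bounded $\alpha$-Hölder functions. The restriction of a closed ball of $H$ to $D$ is compact in $C(D)$. If $\nu>1$, then $H$ embeds in $C^{1,\alpha'}$ for some $\alpha'>0$.

**(B2)** If $s\ge3/2$, the restriction of $g\in H$ to almost every axis-parallel line belongs to $H^{3/2}(\mathbb R)$, by Plancherel and Fubini. Each $k\in H^{3/2}(\mathbb R)$ is locally absolutely continuous and satisfies

$$k(x+r)+k(x-r)-2k(x)=o(r).$$

Indeed, Cauchy–Schwarz on the Fourier side bounds the left side by $Cr\|k\|_{H^{3/2}}$, and smooth functions are dense. Also, a locally absolutely continuous function maps the set where its derivative is zero or undefined onto a null set.

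**(B3)** For $1<s<3/2$, there is $C$ such that $\|\,|g|\,\|\le C\|g\|$ for all real $g\in H$. This is due to Bourdaud and Meyer [5] and Oswald [15]; see also [14].

**(B4)** The $\alpha$-Hölder norm of a Matérn field on a compact set has finite moments of all orders. If $\nu>1$, the field is almost surely $C^1$.

**(B5)** For $g\in C_0^\infty$, the variable $\langle\psi,g\rangle=\int\psi\,(a^2-\Delta)^sg$ is $N(0,\|g\|^2)$. The law of $\psi+g$ has density $\exp(\langle f,g\rangle-\|g\|^2/2)$ at $f$ with respect to the law of $\psi$. If $g\ne0$, then

$$\psi=\psi^\perp+\xi\,g/\|g\|,$$

where $\xi$ is standard normal and independent of $\psi^\perp$.

**(B6)** (Borell's inequality) If $\mathbb P(\psi\in S)\ge1/2$, then $\mathbb P(\psi\notin S+\{g:\|g\|\le r\})\le e^{-r^2/2}$.

**(B7)** (Phragmén–Brouwer property, [10, §57]) If a compact subset of a closed square separates two points of the square, then one of its components separates them.
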